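\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\smallskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\smallskip}

\newcommand{\m}{\mathcal}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\allowdisplaybreaks

\title{Lossy Compression from Every Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordentlich and Shayevitz found lossy source codes almost all of whose subsets attain the distortion-rate function at their own rate. We determine the cost of replacing ``almost all'' by ``all''. Consider memoryless finite-alphabet sources, distortion measures with values in $[0,1]$, and $k\geq2$ reconstruction letters. For any fixed rate and all large blocklengths $n$, there is a codebook arranged in rows of $L=O(\delta^{-(k+1)})$ words, with $L$ independent of $n$, in which every nonempty set of rows comes within $\delta$ of the distortion-rate function, for all sources and distortion measures at once. Among the sets of $K\geq n$ individual words, at most a fraction $\exp(-\Omega(\delta^{k-1}K))$ miss this target. Both powers of $\delta$ are optimal. For a known source and any fixed $L$, including the original model $L=1$, we give an exact single-letter formula for the best distortion that can be guaranteed on every subset of a given rate.
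\end{abstract}

\section{Introduction}

Suppose that $n$ samples of a memoryless source must cross a deterministic channel that has $2^{nR}$ possible output words. The channel law is known to the encoder alone, and only $2^{nR'}$ of the outputs are actually reachable. The decoder attaches a reconstruction to each output in advance, and the encoder steers the channel to the best one it can reach. The channel thus leaves the encoder with a subset of the decoder's codebook.

A decoder that knew the subset could attain the distortion-rate function $D(R')$. Ordentlich and Shayevitz~\cite{os} showed that this knowledge is unnecessary for \emph{almost every} subset, and called codebooks with this property subset-universal. Their theorem gives no guarantee for a particular channel, which may lie in the exceptional set. What can be promised for \emph{every} channel?

To cover the whole range of answers, let the encoder also send a noiseless helper message with $L$ possible values. The model of~\cite{os} is $L=1$. The decoder is then a table of reconstructions, with a row for each channel output and a column for each helper message, and the channel selects a set of rows. One could try to use the channel and the helper together as a bit pipe. However, delivering most of an exponentially large message set over every such channel is the disperser problem, and for $R'<R$ it requires $L=\Omega(n)$~\cite{rt}.

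We show that lossy compression needs only a constant $L$. With $k$ reconstruction letters and distortions in $[0,1]$,
\begin{align}
\log L=(k+1)\log\frac1\delta+O(1)\nonumber
\end{align}
helper bits for the entire block are necessary and sufficient to guarantee distortion $D(R')+\delta$ for every channel, every finite-alphabet memoryless source and every distortion measure. Here $k$ and $0<R'<R$ are fixed, and $n$ tends to infinity before $\delta$ tends to zero. The same table, read as an ordinary codebook, recovers the theorem of~\cite{os} with a doubly exponential bound on the exceptional fraction.

For a known source we find the exact asymptotic worst-case distortion for each fixed $L$. It is strictly larger than $D(R')$ whenever $D(R')<D(0)$. In particular, ``almost every'' cannot simply be changed to ``every'' in the original model.

\section{Main Results}

Logarithms are binary, code sizes such as $2^{nR}$ are rounded down, and $\|P-Q\|=\frac12\|P-Q\|_1$ is total variation distance. Fix a reconstruction alphabet $\m Y$ of size $k\geq2$. A \emph{source} $\sigma=(P,d)$ consists of a pmf $P$ on any finite alphabet $\m S$ and a distortion measure $d:\m S\times\m Y\to[0,1]$. Letters of probability zero are discarded. Its distortion-rate function is
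\begin{align}
D_\sigma(r)\triangleq\min_{P_{Y|S}:\,I(S;Y)\leq r}\EE\, d(S,Y),\qquad S\sim P.\nonumber
\end{align}
Write $d_n(\bs,\by)=\frac1n\sum_i d(s_i,y_i)$. The distortion of a nonempty list $\m A$ of words in $\m Y^n$ is
\begin{align}
d_\sigma(\m A)\triangleq\EE\min_{\by\in\m A}d_n(\bS,\by),\qquad \bS\sim P^n.\nonumber
\end{align}
We abbreviate $r_K\triangleq\frac1n\log K$.

An $N\times L$ \emph{table} $\m C$ is an array of words from $\m Y^n$. For a set of rows $\m I$, let $\m C[\m I]$ be the list of all entries in those rows, and let $\m C[\m I,l]$ be the part of this list in column $l$. Words may repeat, and subsets of a table or codebook always mean subsets of positions, as in~\cite{os}.

Universality with respect to the source goes back to Ziv~\cite{ziv}. Mixture codebooks were studied in~\cite{kz}, and universality with respect to the distortion measure in~\cite{mw,merhav}. These works allow the encoder to use the whole codebook. Kuznetsov and Vinck~\cite{kv} treat message transmission over classes of deterministic channels known only to the encoder. The closest result to ours is~\cite[Theorem~1]{os}: for fixed $\m S$, $d$, $R$ and $\delta>0$, there is a sequence of rate-$R$ codebooks such that, for each $P$ and each $0<R'<R$, the fraction of rate-$R'$ subsets that fail to achieve $D_\sigma(R'-\delta)$ tends to zero. We strengthen it as follows.

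\begin{theorem}\label{thm:main}
For every $R>0$ and $0<\delta<1$ there is an integer
\begin{align}
L\leq 65(R+1)(10k)^{k-1}\,\delta^{-(k+1)}\nonumber
\end{align}
such that, for all sufficiently large $n$ and all $N\leq2^{nR}$, some $N\times L$ table $\m C$ has both of the following properties.

(a) For every source $\sigma$ and \emph{every} nonempty set of rows $\m I$, there is a column $l$ with
\begin{align}
d_\sigma(\m C[\m I])\leq d_\sigma(\m C[\m I,l])\leq D_\sigma(r_{|\m I|})+\delta.\nonumber
\end{align}

(b) For every $K$ with $n\leq K\leq NL$, all but a fraction
\begin{align}
\exp\left\{-\tfrac1{16}\left(\tfrac{\delta}{10k}\right)^{k-1}K\right\}\nonumber
\end{align}
of the sets $\m A$ of $K$ entries satisfy $d_\sigma(\m A)\leq D_\sigma(r_K)+\delta$ simultaneously for all sources $\sigma$.
\end{theorem}

\begin{remark}
To recover~\cite[Theorem~1]{os}, let $\delta$ tend to zero sufficiently slowly with $n$, take $N=\lfloor2^{nR}/L\rfloor$, and append fewer than $L$ arbitrary words to reach size $2^{nR}$. Almost every rate-$R'$ subset avoids the appended words, and by (b) has distortion at most $D_\sigma(R')+o(1)$. In (a), the column depends only on $\m I$ and $\sigma$, so the helper message can be sent once for any number of source blocks. The theorem asserts existence only, and we make no claim about efficient encoding.
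\end{remark}

Neither power of $\delta$ can be improved, even for a single rate $R'$ and a single distortion measure. A \emph{Hamming source} is one with $\m S\subseteq\m Y$ and $d(s,y)=\ind\{s\neq y\}$.

\begin{theorem}\label{thm:sharp}
Let $0<R'<R$ and $K=2^{nR'}$. There are $c_1,c_2,\delta_0>0$, depending only on $k,R,R'$, such that the following holds for $0<\delta<\delta_0$.

(a) Fix $L$. Suppose that for infinitely many $n$ some $2^{nR}\times L$ table satisfies $d_\sigma(\m C[\m I])\leq D_\sigma(r_K)+\delta$ for all Hamming sources and all sets $\m I$ of $K$ rows. Then $L\geq c_1\delta^{-(k+1)}$.

(b) For all large $n$ and every codebook of at least $2^{nR}$ words, there is a Hamming source for which at least a fraction $\exp\{-c_2\delta^{k-1}K\}$ of the subsets of size $K$ have distortion above $D_\sigma(r_K)+\delta$.
\end{theorem}

We next fix the source and find the exact tradeoff. Let $V$ be the joint pmf of a pair $(U,Y)$, where $U$ has any finite alphabet, and write $I(V)=I(U;Y)$. Define
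\begin{align}
G(V,r)&\triangleq\min\EE\, d(S,Y),\label{eq:G}\\
F(Q,\Delta,r)&\triangleq\sup_{V:\ V_Y=Q,\ I(V)\leq\Delta}G(V,r),\nonumber\\
\Phi(\Delta,r)&\triangleq\min_Q F(Q,\Delta,r).\nonumber
\end{align}
The minimum in~\eqref{eq:G} is over joint laws in which $(U,Y)\sim V$, $S\sim P$ is independent of $U$, and $I(S;Y|U)\leq r$. For such laws $I(S;Y|U)=I(S;U,Y)$. The function $G$ is a conditional information-constrained transport cost, of the kind studied in~\cite{bwo}.

The three optimizations have operational meanings. The designer chooses the composition $Q$ of the codewords. An adversary keeps only the words correlated with a sequence $\bu$ of its choice, which shrinks the codebook by a factor of about $2^{nI(V)}$. The encoder then does the best it can with the remaining words. The next theorem shows that, against the best table, the adversary has no better strategy.

\begin{theorem}\label{thm:exact}
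Fix a source $\sigma$, an integer $L\geq1$, rates $0<R'<R$ and $E\in(0,\infty]$, and let $K=2^{nR'}$. Call $t$ achievable if, for all large $n$, there is a $2^{nR}\times L$ table in which at most a fraction $2^{-nEK}$ of the sets $\m I$ of $K$ rows have $d_\sigma(\m C[\m I])>t$. The infimum of the achievable $t$ is
\begin{align}
\Phi\left(\frac{\min\{E,\,R-R'\}}{L},\,R'\right).\nonumber
\end{align}
In particular ($E=\infty$), the least distortion that can be guaranteed on every subset is $\Phi((R-R')/L,R')$.
\end{theorem}

\begin{proposition}\label{prop:eval}
Let $\Delta,r>0$.

(a) If $D_\sigma(r)<D_\sigma(0)$, then $\Phi(\Delta,r)>D_\sigma(r)$.

(b) For the binary symmetric source with Hamming distortion and $\Delta<1$, let $q\in(0,\frac12)$ solve $h(q)=1-\Delta$, where $h$ is the binary entropy. Then $\Phi(\Delta,r)=\frac12-x$, where $x$ is the largest number in $[0,q]$ with
\begin{align}
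h(q)-\tfrac12h(q+x)-\tfrac12h(q-x)\leq r.\nonumber
\end{align}
\end{proposition}

\begin{remark}
Thus, when $D_\sigma(R')<D_\sigma(0)$, no fixed $L$ attains $D_\sigma(R')$ on every subset, while by Theorem~\ref{thm:main} any $L=L_n\to\infty$ does. For the binary symmetric source with $R=1$ and $R'=\frac12$, we have $D_\sigma(R')\approx0.11$. The worst-case distortion is about $0.39$ with no helper, and about $0.15$ with three helper bits. A constant $L$ has a precedent in the theory of dispersers, where the degree can be made constant if only an exponentially small fraction of the outputs must be reached~\cite{zuck}. We do not use dispersers in the proofs.
\end{remark}

Section~\ref{sec:lists} bounds the probability that a random list of words is a poor code, sharply enough to survive a union bound over all subsets. Theorem~\ref{thm:main} follows in Section~\ref{sec:main}, and the other two theorems in Section~\ref{sec:conv}. All propositions are proved in the appendix.

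\section{Properties of Random Constant-Composition Lists}\label{sec:lists}

For an $n$-type $Q$ on $\m Y$, let $\m T_Q$ be its type class. We use the standard counting bounds for types~\cite{ck}, and Pinsker's inequality in the form $\|P-Q\|\leq\sqrt{\KL(P\|Q)}$. We also use the following consequences of the bounded differences and Efron--Stein inequalities~\cite{blm}. If changing one coordinate changes $f$ by at most $1/n$, and $\bS\sim P^n$, then for $\eta>0$
\begin{align}
\Pr(f(\bS)\leq\EE f-\eta)\leq e^{-2n\eta^2},\quad \mathrm{Var}\,f(\bS)\leq\tfrac1n.\label{eq:conc}
\end{align}
This applies to $f(\bs)=\min_{\by\in\m A}d_n(\bs,\by)$ for any list $\m A$.

\begin{proposition}\label{prop:reg}
Fix a source, and let $\Delta,\eps>0$ and $r\geq0$.

(i) The functions $D_\sigma,G,F$ are nonincreasing in $r$, and drop by at most $\sqrt\eps$ when $r$ grows by $\eps$. For a fixed alphabet of $U$, $G(V,r)$ is lower semicontinuous in $V$.

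(ii) $|F(Q,\Delta,r)-F(Q',\Delta,r)|\leq\|Q-Q'\|$.

(iii) $F(Q,\Delta+\eps,r)\leq F(Q,\Delta,r)+\eps/\Delta$.

(iv) If $Q^*$ is the output pmf of a test channel attaining $D_\sigma(r)$, then $F(Q^*,\Delta,r)\leq D_\sigma(r)+\sqrt\Delta$.
\end{proposition}

\begin{proposition}\label{prop:net}
For every $\eps>0$ there is a finite family $\Sigma_\eps$ of sources with the following property. For every source $\sigma$ there is $\sigma'\in\Sigma_\eps$ such that $|D_\sigma(r)-D_{\sigma'}(r)|\leq\eps$ for all $r$, and $|d_\sigma(\m A)-d_{\sigma'}(\m A)|\leq\eps$ for all $n$ and all lists $\m A$.
\end{proposition}

Let $\m B_t(\by)\triangleq\{\bs:d_n(\bs,\by)\leq t\}$. The first lemma says that, as long as little of the source space has been covered, very few words fail to cover a new part of it. Its proof combines Marton's sequential coupling~\cite{marton} with a quantization of conditional laws, as in the inherently typical subset lemma of Ahlswede, Yang and Zhang~\cite{ayz}. Related isoperimetric estimates appear in~\cite{bwo} for spheres and in~\cite{yu} for product spaces.

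\begin{lemma}\label{lem:iso}
Fix a source and $\Delta,\eps,c>0$. For all large $n$, the following holds for every $n$-type $Q$, every $r\geq0$ and every $\m B\subseteq\m S^n$ with $P^n(\m B)\leq e^{-nc}$. With $t=F(Q,\Delta,r)+\eps$, the set
\begin{align}
\m A=\left\{\by\in\m T_Q:\ P^n(\m B_t(\by)\setminus\m B)<2^{-n(r+\eps)}\right\}\nonumber
\end{align}
has fewer than $2^{-n\Delta}|\m T_Q|$ elements.
\end{lemma}

\begin{pf}
Suppose not. Every threshold on $n$ below depends only on the source, $\Delta$, $\eps$ and $c$. Put $p=\min_sP(s)$ and $\gamma=pc/4$. Partition the pmfs on $\m Y$ into finitely many cells of $\ell_1$-diameter at most $\gamma$, labeled by a set $\m U$.

\emph{Step 1: an auxiliary sequence.} Let $\bY$ be uniform on $\m A$. Let $q_i$ be the conditional pmf of $Y_i$ given $Y^{i-1}$, and let $U_i$ be the label of its cell. Both are functions of $Y^{i-1}$. The sums
\begin{align}
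M(u,a)=\sum_{i=1}^n\ind\{U_i=u\}\big(\ind\{Y_i=a\}-q_i(a)\big)\nonumber
\end{align}
have martingale increments, so $\EE\sum_{u,a}M(u,a)^2\leq n$. Hence, with probability at least $\frac12$,
\begin{align}
\sum_{u,a}|M(u,a)|\leq\sqrt{2nk|\m U|}\leq n\gamma.\label{eq:mart}
\end{align}
There is therefore a set $\m A'\subseteq\m A$ with
\begin{align}
|\m A'|\geq\tfrac12(n+1)^{-k|\m U|}|\m A|\label{eq:poly}
\end{align}
on which~\eqref{eq:mart} holds and $(U^n,Y^n)$ has one and the same joint type $V$. Note that $V_Y=Q$. Define $V(\cdot|u)$ arbitrarily when $V_U(u)=0$.

Since $u_i$ depends only on $y^{i-1}$, the products $\prod_iV(y_i|u_i)$ sum to at most one over $\by\in\m A$. On $\m A'$ each equals $2^{-nH_V(Y|U)}$, so $|\m A'|\leq2^{nH_V(Y|U)}$. Together with~\eqref{eq:poly} and $|\m T_Q|\geq(n+1)^{-k}2^{nH(Q)}$, this gives $I(V)\leq\Delta+O(\frac{\log n}{n})$. By Proposition~\ref{prop:reg}(iii), for large $n$,
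\begin{align}
G(V,r)\leq t-\eps/2.\label{eq:Gt}
\end{align}

Let $\tau_i=\|q_i-V(\cdot|U_i)\|_1$, again a function of $Y^{i-1}$. Consider a word in $\m A'$ and a label $u$ that occurs $n_u>0$ times. The average $\bar q_u$ of the corresponding $q_i$ is within $\ell_1$-distance $\gamma$ of each of them, and $n_u(V(a|u)-\bar q_u(a))=M(u,a)$. By~\eqref{eq:mart},
\begin{align}
\sum_i\tau_i\leq2n\gamma\qquad\text{on }\m A'.\label{eq:tau}
\end{align}

\emph{Step 2: a sequence that imitates the source.} Let $W(s|u,a)$ be the conditional pmf of $S$ under a law attaining $G(V,r)$, with $W(\cdot|u,a)=P$ when $V(u,a)=0$. Independence of $S$ and $U$ gives $\sum_aV(a|u)W(s|u,a)=P(s)$ for all $u$ and $s$. Given $\bY$, draw $\tilde S_i\sim W(\cdot|U_i,Y_i)$ independently. Conditionally on $(Y^{i-1},\tilde S^{i-1})$, the letter $Y_i$ still has pmf $q_i$. Thus
\begin{align}
\Pr(\tilde S_i=s\,|\,Y^{i-1},\tilde S^{i-1})\leq P(s)+\tau_i\leq P(s)e^{\tau_i/p}.\nonumber
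\end{align}
Conditioning successively for $i=n,\ldots,1$ yields, for each $\bs$,
\begin{align}
\EE\left[e^{-\sum_i\tau_i/p}\,\ind\{\tilde\bS=\bs\}\right]\leq P^n(\bs).\nonumber
\end{align}
Summing over $\bs\in\m B$ and using~\eqref{eq:tau}, we obtain
\begin{align}
\Pr(\tilde\bS\in\m B,\ \bY\in\m A')\leq e^{2n\gamma/p}P^n(\m B)\leq e^{-nc/2}.\nonumber
\end{align}
By~\eqref{eq:poly}, $\Pr(\bY\in\m A')$ is only polynomially small. For large $n$, some $\by\in\m A'$ therefore has $\Pr(\tilde\bS\in\m B\,|\,\bY=\by)\leq\frac14$.

\emph{Step 3: change of measure.} Condition on $\bY=\by$, so that the $\tilde S_i$ are independent. Because the joint type is $V$, the variable $d_n(\tilde\bS,\by)$ has mean $G(V,r)$, and the normalized log-likelihood ratio
\begin{align}
\Lambda(\tilde\bS)=\frac1n\sum_i\log\frac{W(\tilde S_i|u_i,y_i)}{P(\tilde S_i)}\nonumber
\end{align}
has mean $I(S;U,Y)\leq r$. Both variances are $O(1/n)$, uniformly in $W$, since $x\log^2x$ is bounded on $[0,1/p]$. By Chebyshev's inequality and~\eqref{eq:Gt}, for large $n$ the set
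\begin{align}
\{\bs\in\m B_t(\by)\setminus\m B:\ \Lambda(\bs)\leq r+\eps/2\}\nonumber
\end{align}
contains $\tilde\bS$ with conditional probability at least $\frac12$. Its $P^n$-measure is then at least $\frac12\,2^{-n(r+\eps/2)}\geq2^{-n(r+\eps)}$. This contradicts $\by\in\m A$.
\end{pf}

We now expose the words of a random list one at a time. In a poor list, nearly every word must land in the small set described by Lemma~\ref{lem:iso}. This way of counting is in the spirit of Kleitman and Winston~\cite{kw}.

\begin{lemma}\label{lem:ld}
Fix a source and $\Delta,\eps>0$. For all large $n$, every $n$-type $Q$ and every $K\geq1$, a list $\m A$ of $K$ independent words uniform on $\m T_Q$ satisfies
\begin{align}
\Pr\big(d_\sigma(\m A)>F(Q,\Delta,r_K)+\eps\big)\leq2^{-n\Delta K}.\nonumber
\end{align}
\end{lemma}

\begin{pf}
Choose $\eta>0$ with $\eta/\Delta+\sqrt\eta+2\eta\leq\eps$. A single word of type $Q$ has distortion $\EE_{P\times Q}\,d=F(Q,\Delta,0)$. If $r_K<\eta$, the probability in question is thus zero by Proposition~\ref{prop:reg}(i).

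Otherwise, put $r=r_K-\eta$ and $t=F(Q,\Delta+\eta,r)+\eta$. By Proposition~\ref{prop:reg}(i) and (iii), $t+\eta\leq F(Q,\Delta,r_K)+\eps$. Let $\m R_m$ be the union of the balls $\m B_t(\cdot)$ around the first $m$ words, with $\m R_0=\emptyset$, and let $\beta=e^{-2n\eta^2}$. Call the index $m$ \emph{idle} if
\begin{align}
P^n(\m R_{m-1})\leq\beta\quad\text{and}\quad P^n(\m R_m\setminus\m R_{m-1})<1/K.\nonumber
\end{align}
Apply Lemma~\ref{lem:iso} with parameters $\Delta+\eta$, $\eta$ and $2\eta^2$, noting that $1/K=2^{-n(r+\eta)}$. Whatever the first $m-1$ words are, $m$ is idle with conditional probability at most $2^{-n(\Delta+\eta)}$.

If $d_\sigma(\m A)>t+\eta$, then $P^n(\m R_K)\leq\beta$ by~\eqref{eq:conc}. In that case each index that is not idle adds measure at least $1/K$, so there are at most $\beta K$ of them. A union bound over the set of idle indices gives
\begin{align}
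\Pr(d_\sigma(\m A)>t+\eta)\leq2^K\,2^{-n(\Delta+\eta)(1-\beta)K}.\nonumber
\end{align}
This is at most $2^{-n\Delta K}$ beyond a threshold on $n$ that does not depend on $K$.
\end{pf}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\underline{\textit{Random table generation:}} Let $\eps=\delta/8$ and $\Delta=\eps^2$. Every pmf on $\m Y$ is within $\eps/2$ of one whose entries are multiples of $1/\lceil k/\eps\rceil$. The number $J$ of the latter is at most $(10k/\delta)^{k-1}$. For large $n$, approximate each of them within $\eps/2$ by an $n$-type, and call these types $Q_1,\ldots,Q_J$. Set
\begin{align}
T=\lceil(R+1)/\Delta\rceil\leq65(R+1)\delta^{-2},\qquad L=JT.\nonumber
\end{align}
Divide the columns into $J$ groups of $T$. Draw all entries independently, those in group $j$ uniformly from $\m T_{Q_j}$.

\underline{\textit{Encoding and decoding:}} Knowing $\m I$ and $\sigma$, the encoder picks the column $l$ that minimizes $d_\sigma(\m C[\m I,l])$, and then the row in $\m I$ whose entry in that column is nearest to the source sequence. The decoder outputs that entry.

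\underline{\textit{Analysis of (a):}} Let $\sigma\in\Sigma_\eps$ and $K\geq1$. Choose $j=j(\sigma,K)$ so that $Q_j$ is within $\eps$ of an optimal output pmf at rate $r_K$. Proposition~\ref{prop:reg}(ii) and (iv) give $F(Q_j,\Delta,r_K)\leq D_\sigma(r_K)+2\eps$. By Lemma~\ref{lem:ld}, the list $\m A$ of entries at any $K$ fixed positions in group $j$ satisfies
\begin{align}
\Pr\big(d_\sigma(\m A)>D_\sigma(r_K)+3\eps\big)\leq2^{-n\Delta K}.\label{eq:one}
\end{align}
As $\Sigma_\eps$ is finite, one threshold on $n$ serves for all $\sigma$ and $K$.

Fix a set $\m I$ of $K$ rows. The columns are independent, so the probability that all $T$ lists $\m C[\m I,l]$ in group $j$ have distortion above $D_\sigma(r_K)+3\eps$ is at most $2^{-n\Delta KT}\leq2^{-n(R+1)K}$. There are at most $2^{nRK}$ such sets $\m I$. The probability of a failure for some $\sigma\in\Sigma_\eps$, some $K$ and some $\m I$ is therefore at most
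\begin{align}
|\Sigma_\eps|\sum_{K\geq1}2^{-nK}\longrightarrow0.\nonumber
\end{align}
Passing from $\Sigma_\eps$ to all sources costs another $2\eps$, by Proposition~\ref{prop:net}. Hence (a) holds with probability tending to one.

\underline{\textit{Analysis of (b):}} Choose $K\geq n$ positions uniformly without replacement, independently of the table. The number of them in a given group is hypergeometric with mean $K/J$. The Chernoff bound, which remains valid without replacement~\cite{hoeff}, shows that this number is below $K/(2J)$ with probability at most $e^{-K/(8J)}$.

Suppose that every group receives at least $K'=\lceil K/(2J)\rceil$ positions. Since $r_K-r_{K'}\leq\frac1n\log(2J)$, we have $D_\sigma(r_{K'})\leq D_\sigma(r_K)+\eps$ for large $n$. Apply~\eqref{eq:one} with $K'$ in place of $K$. The chosen entries have distortion above $D_\sigma(r_K)+4\eps$ for some $\sigma\in\Sigma_\eps$ with probability at most $|\Sigma_\eps|2^{-n\Delta K'}$, which is below $e^{-K/(8J)}$ for large $n$.

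By Proposition~\ref{prop:net} and $6\eps<\delta$, the expected fraction of $K$-sets that violate (b) for some source is thus at most $(J+1)e^{-K/(8J)}$. By Markov's inequality, the probability that this fraction exceeds $e^{-K/(16J)}$ for some $K\geq n$ is at most
\begin{align}
(J+1)\sum_{K\geq n}e^{-K/(16J)}\longrightarrow0.\nonumber
\end{align}
For large $n$, some table therefore satisfies both (a) and (b).~\rule{0.5em}{0.5em}

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:exact}}\label{sec:conv}

The lower bounds rest on a way of finding poor subsets in an arbitrary table.

\begin{lemma}\label{lem:adv}
Fix $L$, and let a $2^{nR}\times L$ table be given for each of infinitely many $n$. There are a subsequence and pmfs $Q_1,\ldots,Q_L$ with the following property. For any source, any $r>0$ and any $V_1,\ldots,V_L$ with $Y$-marginals $Q_1,\ldots,Q_L$, there are sets of rows $\m J_n$ along the subsequence such that
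\begin{align}
|\m J_n|\geq2^{n(R-\sum_lI(V_l)-o(1))},\nonumber
\end{align}
and, uniformly over nonempty $\m I\subseteq\m J_n$ with $|\m I|\leq2^{nr}$,
\begin{align}
d_\sigma(\m C[\m I])\geq\min_lG(V_l,r)-o(1).\nonumber
\end{align}
\end{lemma}

\begin{pf}
At least a fraction $(n+1)^{-kL}$ of the rows share the same tuple of types $(Q_{1,n},\ldots,Q_{L,n})$. Keep these rows, and pass to a subsequence on which $Q_{l,n}\to Q_l$ for all $l$.

Given $V_l$, choose by rounding joint $n$-types $V_{l,n}\to V_l$ with $Y$-marginal $Q_{l,n}$. Independently for each $l$, draw $\bu_l$ uniformly from the type class of the $U$-marginal of $V_{l,n}$. A fixed word of type $Q_{l,n}$ has joint type $V_{l,n}$ with $\bu_l$ with probability $2^{-n(I(V_l)+o(1))}$. Let $\m J_n$ consist of the kept rows in which this happens in all $L$ columns. By averaging, some choice of $\bu_1,\ldots,\bu_L$ gives $\m J_n$ the stated size. Fix that choice.

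Now take $\m I\subseteq\m J_n$ with $|\m I|\leq2^{nr}$, and a column $l$. Let $\bY$ be a word of $\m C[\m I,l]$ nearest to $\bS$, and put $f_l(\bS)=d_n(\bS,\bY)$. Let $Z$ be an independent uniform coordinate, and let $U$ be the $Z$th letter of $\bu_l$. Then $(U,Y_Z)\sim V_{l,n}$, the letter $S_Z\sim P$ is independent of $U$, and
\begin{align}
I(S_Z;U,Y_Z)\leq\frac1n\sum_iI(S_i;Y_i)\leq\frac1nI(\bS;\bY)\leq r.\nonumber
\end{align}
Thus $\EE f_l\geq G(V_{l,n},r)\geq G(V_l,r)-o(1)$, by lower semicontinuity. Finally, the variance bound in~\eqref{eq:conc} gives
\begin{align}
d_\sigma(\m C[\m I])=\EE\min_lf_l\geq\min_l\EE f_l-L/\sqrt n,\nonumber
\end{align}
as required.
\end{pf}

We will also use the elementary bound
\begin{align}
\binom{M'}{K}\Big/\binom MK\geq\left(\frac{M'-K}{M}\right)^K,\quad K\leq M'\leq M.\label{eq:binom}
\end{align}

\begin{pf}[Proof of Theorem~\ref{thm:sharp}]
Fix a ball in the interior of the simplex on $\m Y$ in which every pmf has entropy at most $R'/2$ and all masses at least $2p_0$, for some $p_0>0$. The corresponding Hamming sources have $D_\sigma(r_K)=0$ for large $n$. The simplex has dimension $k-1$. So for some $c>0$ and all small $\delta$, the ball contains a set $\Pi$ of at least $1/\theta$ pmfs at mutual distances above $4\delta$, where $\theta=\delta^{k-1}/c$. Take $\delta_0$ small enough that also $2\delta\leq p_0$ and $\theta\leq\frac14$. Call $Q$ \emph{near} $P$ if $\|Q-P\|\leq2\delta$. Every pmf is near at most one member of $\Pi$.

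(a) Take $Q_1,\ldots,Q_L$ from Lemma~\ref{lem:adv}. For some $P\in\Pi$, at most $\theta L$ of them are near $P$. If $Q_l$ is not near $P$, let $U$ be constant under $V_l$. If it is near $P$, its masses are at least $p_0$. In that case let $U$ be a fair bit, and let the two conditional pmfs of $Y$ be $Q_l\pm2\delta(e_1-e_2)$, where $e_1,e_2$ are point masses at two different letters. Bounding divergence by $\chi^2$-divergence gives $I(V_l)\leq12\delta^2/p_0$.

Every law admissible in~\eqref{eq:G} satisfies
\begin{align}
\Pr(S\neq Y)\geq\EE\|V_l(\cdot|U)-P\|\geq2\delta.\nonumber
\end{align}
For a near column, the last step is the triangle inequality, since the two conditional pmfs are $4\delta$ apart. If $12\theta L\delta^2/p_0<R-R'$, Lemma~\ref{lem:adv} now supplies $K$ rows with distortion at least $2\delta-o(1)$, contrary to the hypothesis. Hence $L\geq\frac1{12}cp_0(R-R')\delta^{-(k+1)}$.

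(b) For some $P\in\Pi$, at most a fraction $\theta$ of the codewords have type near $P$. The normalized Hamming distance between two words is at least the distance between their types, and the type of $\bS$ is at expected distance at most $\sqrt{k/n}$ from $P$. Every subset that avoids these codewords therefore has distortion at least $2\delta-\sqrt{k/n}>\delta$ for large $n$. By~\eqref{eq:binom}, for large $n$ the fraction of such subsets is at least $(1-2\theta)^K\geq e^{-4\theta K}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:exact}]
Let $\Delta=\min\{E,R-R'\}/L$ and $N=2^{nR}$. Call a set $\m I$ of $K$ rows \emph{bad} if $d_\sigma(\m C[\m I])>t$.

\underline{\textit{Achievability:}} Let $Q$ attain $\Phi(\Delta,R')$, and choose $n$-types $Q_n\to Q$. Draw all entries independently and uniformly from $\m T_{Q_n}$. Fix $\eta>0$ and put $t=\Phi(\Delta,R')+\eta/\Delta+2\eta$. By Proposition~\ref{prop:reg}, $F(Q_n,\Delta+\eta,r_K)+\eta\leq t$ for large $n$. A set is bad only if each of its $L$ columns has distortion above $t$. By Lemma~\ref{lem:ld}, the expected fraction of bad sets is thus at most $2^{-nL(\Delta+\eta)K}$, and some table meets this bound.

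This suffices if $E\leq R-R'$. If $E>R-R'$, then $L\Delta=R-R'$, while the total number of sets is
\begin{align}
\binom NK\leq(eN/K)^K=2^{n(R-R'+o(1))K}.\nonumber
\end{align}
For large $n$ the number of bad sets is less than one, so there are none. Now let $\eta\to0$.

\underline{\textit{Converse:}} Let $t<\Phi(\Delta,R')$. By Proposition~\ref{prop:reg}(iii), $t<\Phi(\Delta',R')$ for some $0<\Delta'<\Delta$. Given any sequence of tables, take $Q_1,\ldots,Q_L$ from Lemma~\ref{lem:adv}. For each $l$, choose $V_l$ with marginal $Q_l$, $I(V_l)\leq\Delta'$ and $G(V_l,R')>t$. For large $n$ in the subsequence,
\begin{align}
|\m J_n|\geq N2^{-n(L\Delta'+o(1))}\geq2K,\nonumber
\end{align}
and all $K$-subsets of $\m J_n$ are bad. By~\eqref{eq:binom}, the fraction of bad sets is at least $2^{-n(L\Delta'+o(1))K}$. Since $L\Delta'<E$, the value $t$ is not achievable.
\end{pf}

\appendix

\begin{pf}[Proof of Proposition~\ref{prop:eval}(a)]
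Suppose that $F(Q,\Delta,r)\leq D_\sigma(r)$ for some $Q$. Choose $\alpha\in(0,1)$ with $\alpha\log k\leq\Delta$. Let $Y\sim Q$ and, according to an independent coin, let $U=Y$ with probability $\alpha$ and $U=*$ otherwise. Then $I(V)\leq\Delta$.

Under a law attaining $G(V,r)$, the pair $(S,Y)$ has law $P\times Q$ given $U\neq*$, and some law $\pi$ with marginals $P,Q$ given $U=*$. The rate constraint reads $(1-\alpha)\KL(\pi\|P\times Q)\leq r$. The mixture $\pi'=\alpha(P\times Q)+(1-\alpha)\pi$ has distortion at most $D_\sigma(r)<D_\sigma(0)$, so $\pi\neq P\times Q$. By strict convexity of divergence, the mutual information $r'$ of $\pi'$ is strictly less than $r$.

Thus $D_\sigma(r')\leq D_\sigma(r)$. Being convex and nonincreasing, $D_\sigma$ is constant on $[r',\infty)$, so no test channel has distortion below $D_\sigma(r)$. But then $\pi'$ has distortion at least $\alpha D_\sigma(0)+(1-\alpha)D_\sigma(r)>D_\sigma(r)$, a contradiction.
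\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:eval}(b)]
In this proof only, measure all information quantities in nats. Use the letters $\pm1$, and put $\psi(m)=\ln2-h(\frac{1-m}2)$, so that $\psi'=\artanh$. A coupling of $S$ with a variable $Y$ of mean $m$ is described by $\EE[Y|S=\pm1]=m\pm\rho$, where $|m|+|\rho|\leq1$. Its distortion is $(1-\rho)/2$, and its mutual information is
\begin{align}
\iota(m,\rho)=\tfrac12\psi(m+\rho)+\tfrac12\psi(m-\rho)-\psi(m).\nonumber
\end{align}
Mutual information is convex in the channel, so $\iota$ is jointly convex. It is even in $m$, hence nondecreasing in $|m|$. Let $\mu=1-2q$, so that $\psi(\mu)=\Delta$. Let $\rho^*$ be the largest $\rho\in[0,1-\mu]$ with $\iota(\mu,\rho)\leq r$. We must show that $\Phi(\Delta,r)=(1-\rho^*)/2$. Write $m_u=\EE[Y|U=u]$.

For the lower bound, fix $Q$. If its mean has modulus at least $\mu$, take $U$ constant. Otherwise take $U$ binary with $m_U=\pm\mu$. In both cases $I(V)\leq\Delta$ and $|m_U|\geq\mu$. An admissible law with parameters $\rho_u$ satisfies $r\geq\EE\,\iota(m_U,\rho_U)\geq\iota(\mu,\EE\rho_U)$, so $\EE\rho_U\leq\rho^*$.

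For the upper bound, take $Q$ uniform, so that $I(V)\leq\Delta$ means $\EE\psi(m_U)\leq\psi(\mu)$. Put $g_\lambda(m)=\max_\rho\{\lambda\rho-\iota(m,\rho)\}$. As $r>0$, Lagrange duality gives
\begin{align}
1-2G(V,r)=\inf_{\lambda>0}\frac{r+\EE g_\lambda(m_U)}{\lambda}.\label{eq:dual}
\end{align}
The function $g_\lambda$ is continuous, even, and nonincreasing in $|m|$. We claim that it is a convex function of $\psi(m)$.

For $0<m<1$ the maximizer is interior and satisfies $m\pm\rho=\tanh(z\pm\lambda)$ for some $z>0$. With $b=\cosh2\lambda$, this gives
\begin{align}
\artanh m=\frac12\ln\frac{e^{2z}+b}{e^{-2z}+b},\qquad
\frac{dg_\lambda}{d\psi}=1-\frac{z}{\artanh m},\nonumber
\end{align}
where the second identity follows from the envelope theorem. The derivative of $\artanh m$ with respect to $z$ is
\begin{align}
1-\frac{b^2-1}{1+b^2+2b\cosh2z},\nonumber
\end{align}
which is positive and increasing for $z\geq0$. So $\artanh m$ is an increasing convex function of $z$ that vanishes at $0$. Hence $z/\artanh m$ is nonincreasing in $m$, which proves the claim.

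Jensen's inequality now gives $\EE g_\lambda(m_U)\geq g_\lambda(\mu)\geq\lambda\rho^*-r$. By~\eqref{eq:dual}, $G(V,r)\leq(1-\rho^*)/2$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:reg}]
(i) The constraints on the marginals of a law $\pi$ in~\eqref{eq:G} are linear, and the rate constraint is $\KL(\pi\|P\times V)\leq r$. So $G$ is convex and nonincreasing in $r$. By convexity and Pinsker's inequality,
\begin{align}
G(V,r)-G(V,r+\eps)\leq G(V,0)-G(V,\eps)\leq\sqrt\eps.\nonumber
\end{align}
The bound passes to $F$, and the same argument applies to $D_\sigma$. If $V_n\to V$, any limit point of optimal laws for $V_n$ is admissible for $V$. This gives lower semicontinuity.

(ii) Let $(U,Y)\sim V$ with $V_Y=Q$. Generate $Y'\sim Q'$ from $Y$ through a maximal coupling, and let $V'$ be the law of $(U,Y')$. Then $I(V')\leq I(V)$. Starting from an optimal $(S,U,Y')$ for $G(V',r)$, generate $Y$ from its conditional law given $(U,Y')$, without looking at $S$. By data processing, $(S,U,Y)$ is admissible for $G(V,r)$. Since $\Pr(Y\neq Y')=\|Q-Q'\|$, we get $G(V,r)\leq G(V',r)+\|Q-Q'\|$. Take suprema, and then exchange $Q$ and $Q'$.

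(iii) Let $I(V)\leq\Delta+\eps$ and $\alpha=\eps/(\Delta+\eps)$. Form $V'$ by erasing $U$ independently with probability $\alpha$, so that $I(V')\leq\Delta$. Let $\pi$ be an optimal law for $G(V',r)$, conditioned on no erasure. Under $\pi$ we have $(U,Y)\sim V$ and $S\sim P$ independent of $U$. Also $(1-\alpha)I_\pi(S;Y|U)\leq r$ and $(1-\alpha)\EE_\pi d\leq G(V',r)$. Hence $(1-\alpha)\pi+\alpha(P\times V)$ is admissible for $G(V,r)$, with distortion at most $G(V',r)+\alpha$.

(iv) Let $(S,Y^*)$ attain $D_\sigma(r)$, and let $V_Y=Q^*$ and $I(V)\leq\Delta$. Draw $U\sim V_U$ independently of $(S,Y^*)$. Given $U=u$, generate $Y$ from $Y^*$ through a maximal coupling of $Q^*$ and $V(\cdot|u)$. Then $I(S;Y|U)\leq I(S;Y^*)\leq r$. By the inequalities of Pinsker and Jensen,
\begin{align}
\Pr(Y\neq Y^*)=\EE\|V(\cdot|U)-Q^*\|\leq\sqrt\Delta,\nonumber
\end{align}
so $G(V,r)\leq D_\sigma(r)+\sqrt\Delta$.
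\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:net}]
Let $\Gamma$ be the set of multiples of $\eps/2$ in $[0,1]$. Let $\Sigma_\eps$ consist of the sources on $\Gamma^{\m Y}$ with $d'(v,y)=v_y$ whose pmfs lie in a fixed finite $\eps/2$-net for total variation. Given $\sigma$, round the vector $(d(S,y))_{y\in\m Y}$ down to $\Gamma^{\m Y}$, and couple the result maximally to a variable $S'$ with the nearest pmf in the net. Then
\begin{align}
\EE\max_y|d(S,y)-d'(S',y)|\leq\eps.\nonumber
\end{align}
Using this coupling independently in each coordinate proves the claim for lists. Composing it with a test channel for either source gives a test channel for the other, with no larger mutual information and at most $\eps$ more distortion. This proves the claim for $D_\sigma$.
\end{pf}

\end{document}
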